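# What Revisited States Are Worth to an Episodic Natural Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the local minimax risk, including its leading constant, of estimating the discounted policy gradient from $n$ episodes when the number of states may be smaller than, comparable to, or larger than $n$. The result is asymptotic in $n$. It holds uniformly over finite MDPs with a known behavior policy, no likely transitions into rare states, and bounded episode lengths, rewards, compatible features and importance ratios. The constant solves a linear recursion in which a state with $c$ expected visits has trace decay $(1-e^{-c})/c$, and it can exceed the Cramér–Rao bound by an arbitrarily large factor. Given an accurate critic, an exactly unbiased linear-time algorithm attains it. The risk formula extends to the natural policy gradient when the Fisher matrix is well conditioned.

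## 1. Introduction

We show how much an episodic actor-critic can learn about the discounted objective from data collected late in an episode. Thomas (2012) removed the bias from natural actor-critics by weighting the update at time $t$ by $\gamma^t$, and noted that this nearly discards late data. He suggested that such data might be recovered when the same states occur both early and late.

If every state is visited very often, classical efficiency theory describes the best possible use of the data. Parameterized policies, however, are meant for problems in which many states are seen only once or twice. There the Cramér–Rao bound remains valid but can be far from attainable.

We derive the bound that replaces it. For episodes of bounded length, under the assumptions of Section 2, Theorem 1 gives the asymptotically exact local minimax risk at each MDP, whatever its number of states. The risk is attained, given an accurate critic, by an unbiased algorithm that repeatedly averages $\gamma^t$ over the episodes that meet at a state. The lower bound, which is the main contribution, applies to all algorithms. So in this setting, accepting bias brings no first-order gain in worst-case accuracy.

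## 2. Problem

Let $M$ be a Markov decision process (MDP) with finite state and action sets, transition probabilities $P(s'|s,a)$, deterministic rewards $r(s,a)$, and discount factor $\gamma$. We observe $n$ independent episodes of a known policy $\pi$, and we discard states and actions that $\pi$ never reaches. To absorb the initial distribution into $P$, we begin each episode in an artificial state $\star$ that has one action.

As in Thomas's eNAC2 algorithm, every episode terminates within $T$ steps. Hence there are no cycles. The *level* of a nonterminal state is the length of the longest path to it from $\star$, and the terminal state has level $T+1$. Every transition increases the level. Levels may be skipped, so a state can occur early in one episode and late in another. Let $\nu(s)$ be the probability that an episode visits $s$.

The quantities that we estimate share one form. A *trace* $z_t\in\mathbb R^D$ starts at a fixed vector $z_\star$ and is updated by known matrices $\Gamma(s,a)$. Each step reveals a vector $R(s,a)$, and the target is $g(M)$, where

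$$z_{t+1}=\Gamma(s_t,a_t)z_t,\qquad g(M)=\mathrm E\sum_t R(s_t,a_t)^\top z_t. \tag{1}$$

At $\star$ we set $\Gamma=I$ and $R=0$.

For a parameterized policy $\mu_\theta$ whose actions are all taken by $\pi$, let $\rho=\mu_\theta/\pi$ and $\psi=\nabla_\theta\log\mu_\theta$, and take

$$z_\star=\begin{pmatrix}1\\0\end{pmatrix},\qquad \Gamma=\gamma\rho\begin{pmatrix}1&0\\ \psi&I\end{pmatrix}.$$

On-policy, $z_t=\gamma^t(1,\sum_{k<t}\psi_k)$, so the first coordinate is Thomas's weight. Three choices of $R$ matter:

- $R=\rho r\,(1,0)$ gives the discounted objective $J$.
- $R=\rho r\,(u^\top\psi,u)$ gives $u^\top\nabla J$, for any vector $u$.
- $R=\rho\psi_i\psi_j(1,0)$ gives an entry of the discounted Fisher matrix $F$.

The natural policy gradient is $w=F^{-1}\nabla J$.

Fix $T$, $D$, $B\ge1$ and $\kappa>0$. Let $\mathfrak M$ be the class of all such problems in which $z_\star$, $\Gamma$ and $R$ have norm at most $B$, and

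$$P(s'|s,a)\le B\,\nu(s')^{\kappa}\quad\text{for all }s,a,s'. \tag{2}$$

Condition (2) says that a rare state is never a likely successor. The numbers of states and actions are unrestricted, and $\nu$ may be arbitrarily uneven. Throughout, $C$ denotes constants that depend only on $T,D,B,\kappa$.

Let $\mathcal N(M,\epsilon)$ contain the MDPs that differ from $M$ only in their transition probabilities $P'$, with $|P'-P|\le\epsilon P$ entrywise. They need not satisfy (2). The *local minimax risk* is

$$\mathrm{Risk}_n(M,\epsilon)=\inf_{\tilde g}\ \sup_{M'\in\mathcal N(M,\epsilon)} n\,\mathrm E_{M'}\big(\tilde g-g(M')\big)^2 .$$

The infimum is over all estimators. They may be biased, and may use full knowledge of $M$.

## 3. Policy Gradient Estimation

Define vector value functions, with $V=0$ at the terminal state, by

$$Q(s,a)=R(s,a)+\Gamma(s,a)^\top\sum_{s'}P(s'|s,a)V(s'),\qquad V(s)=\sum_a\pi(s,a)Q(s,a),$$

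and let $A=Q-V$. For a transition $v=(s_v,a_v,s'_v)$, put

$$\delta_v=\Gamma(s_v,a_v)^\top\Big(V(s'_v)-\sum_{s'}P(s'|s_v,a_v)V(s')\Big).$$

Let $\Omega(s)=\mathrm E[\delta_v\delta_v^\top\mid s_v=s]$, and let $m(s)$ be the mean trace at $s$, given that $s$ is visited.

Earlier work identifies two efficiency bounds, both of the form $\sum_s\operatorname{tr}(S(s)\Omega(s))$. If the Markov property is ignored, $S(s)$ is $\nu(s)$ times the conditional second moment of the trace at $s$. If it is fully exploited, $S(s)=\nu(s)m(s)m(s)^\top$, which gives the Cramér–Rao bound. For time-indexed states, Jiang & Li (2016) and Kallus & Uehara (2020a) derived these bounds for $J$, and Huang & Jiang (2020) and Kallus & Uehara (2020b) did so for $\nabla J$. The smaller bound is attained when states are visited often (Yin & Wang, 2020), or when $m$ and $Q$ can be learned quickly enough (Kallus & Uehara, 2020b). Cheikhi & Russo (2023) compare Monte Carlo and temporal difference learning on a fixed state set. None of these results gives the optimal constant when states are visited a bounded number of times.

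The ingredients of our algorithm are known. For time-indexed states and scalar traces, its recursion is the marginalized importance sampling of Xie et al. (2019), and its critic plays the same role as in doubly robust estimation. Lemma 1 adapts the Rao–Blackwell argument of Grünewälder & Obermayer (2011). Che et al. (2023) proposed averaging $\gamma^t$ within each state, and Sutton & Singh (1994) related trace decay to reciprocal visit counts.

Ritov & Bickel (1990) and Robins & Ritov (1997) showed that information bounds can be unattainable in large models. Our lower bound combines random sign perturbations, which are standard in that literature, with the higher-order scores of Bhattacharyya (1946) and a discrete form of an argument of Hodges & Lehmann (1951).

## 4. Pooling the Trace

Below, $v$ ranges over the observed transitions, counted with multiplicity. We write $N(s)$ for the number of visits to $s$, and $z_v$ for the trace with which the episode containing $v$ reaches $s_v$. A *critic* is any fixed function $\hat A$ with $\sum_a\pi(s,a)\hat A(s,a)=0$ for all $s$.

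---
**Algorithm 1** Pooled-trace estimate

**Input:** $n$ episodes and a critic $\hat A$.

1. Set $\bar z(\star)\leftarrow z_\star$.
2. For each visited nonterminal state $s$, in topological order:
   - If $s\neq\star$, set $\bar z(s)$ to the average of $y_v$ over the transitions entering $s$.
   - For each transition $v$ leaving $s$, set $y_v\leftarrow\Gamma(s,a_v)\bar z(s)$.
3. Return $\hat g=\frac1n\sum_v\bar z(s_v)^\top\big(R-\hat A\big)(s_v,a_v)$.

---

The running time is linear in the number of transitions, and $|\bar z|\le C$. If episodes meet only at $\star$ and at termination, then $\bar z(s_v)=z_v$, and we recover the $\gamma^t$ weighting.

**Lemma 1.** *For any functions $f,f_0$ of a transition, $\sum_v[f(v)^\top\bar z(s_v)+f_0(v)]$ is the conditional expectation of $\sum_v[f(v)^\top z_v+f_0(v)]$ given the transition counts. In particular, its variance is at most $C\,\mathrm E\sum_v(|f(v)|^2+f_0(v)^2)$.*

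*Proof.* Permuting the continuations of the episodes that visit $s$ preserves the likelihood, the counts, and the traces arriving at $s$. So, given the counts, each departure from $s$ receives in expectation the average arriving trace. The sum of the arriving traces is $\sum_{v:s'_v=s}\Gamma(s_v,a_v)z_v$. By induction on the level, its conditional expectation is $N(s)\bar z(s)$. The variance bound follows because conditioning reduces variance, episodes are independent, and each has at most $T+1$ transitions. ∎

Thus pooling never increases variance. Define

$$Z^*=\sum_v\bar z(s_v)^\top\delta_v,\qquad \hat\Phi_n(M)=\frac1n\,\mathrm E\sum_v\big(\bar z(s_v)^\top\delta_v\big)^2 .$$

**Lemma 2.** *For every $n$ and every critic, with or without condition (2), $\hat g$ is unbiased and*

$$n\operatorname{Var}\hat g=\hat\Phi_n(M)+\frac1n\,\mathrm E\sum_v\big(\bar z(s_v)^\top(A-\hat A)(s_v,a_v)\big)^2 .$$

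*Proof.* The pooled traces leaving a state other than $\star$ have the same sum as the vectors $y_v$ entering it. Also $z_\star^\top V(\star)=g$. Hence $\sum_v\bar z(s_v)^\top V(s_v)=ng+\sum_vy_v^\top V(s'_v)$, which rearranges to

$$n(\hat g-g)=Z^*+\sum_v\bar z(s_v)^\top(A-\hat A)(s_v,a_v). \tag{3}$$

Reveal the transitions in *level order*: by the level of $s_v$, then by episode, and with each action before its successor state. Then $\bar z(s_v)$ is known before $a_v$ is drawn. So the terms of (3) are martingale differences, and both claims follow. ∎

## 5. The Minimax Risk

Put $S(\star)=z_\star z_\star^\top$. For every other nonterminal state $x$, put

$$\lambda(x)=\frac{1-e^{-n\nu(x)}}{n\nu(x)},$$

$$S(x)=\big(1-\lambda(x)\big)\nu(x)\,m(x)m(x)^\top+\lambda(x)\sum_{s,a}\pi(s,a)P(x|s,a)\,\Gamma(s,a)S(s)\Gamma(s,a)^\top. \tag{4}$$

Let $\Phi_n(M)=\sum_s\operatorname{tr}\big(S(s)\Omega(s)\big)$. The two bounds of Section 3 correspond to $\lambda\equiv1$ and $\lambda\equiv0$.

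**Theorem 1.** *Let $\epsilon_n\to0$ with $\log(1/\epsilon_n)=o(\log n)$, for example $\epsilon_n=1/\log n$. Then*

$$\sup_{M\in\mathfrak M}\big|\mathrm{Risk}_n(M,\epsilon_n)-\Phi_n(M)\big|\longrightarrow0 .$$

*Algorithm 1, with the advantage function $A$ of $M$ as its critic, attains this risk up to $o(1)$.*

By Lemma 2, an imperfect critic adds at most $C\sum_{s,a}\nu(s)\pi(s,a)|A-\hat A|^2$ to $n\operatorname{Var}\hat g$. When there is one action per state, the critic is necessarily zero. Algorithm 1 then estimates $J$ by certainty equivalence, as batch TD(0) does (Sutton, 1988). So batch TD(0) is asymptotically locally minimax on these problems, however rarely their states are visited.

To see what (4) says about late data, consider a corridor with levels $1,\dots,T$. Level $\ell$ has $\ell k$ states, half with reward $1$ and half with reward $-1$. An episode starts at a uniform state of a uniform level, and each step leads to a uniform state of the next level. There are two equally likely actions $a=\pm1$, which do not affect the transitions. We estimate $\nabla J$ on-policy, with $\psi=a$ and $\gamma<1$.

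Every corridor state has $\nu=1/(Tk)$, so (2) holds and $\lambda$ is constant. Here $V(s)=(0,r(s))$, the state $\star$ contributes nothing, and $\Omega=\gamma^2I$ on levels $1,\dots,T-1$. Let $\alpha_\ell,\beta_\ell$ be the diagonal entries of $T\sum_xS(x)$, summed over level $\ell$. With $\alpha_0=\beta_0=0$, (4) becomes

$$\alpha_\ell=\frac{(1-\lambda)(1-\gamma^\ell)^2}{\ell(1-\gamma)^2}+\lambda(1+\gamma^2\alpha_{\ell-1}),\qquad\beta_\ell=\lambda\gamma^2(\alpha_{\ell-1}+\beta_{\ell-1}).$$

Let $n\to\infty$ with $n\nu$ fixed, and then let $T\to\infty$. The risk $\frac{\gamma^2}{T}\sum_{\ell<T}(\alpha_\ell+\beta_\ell)$ tends to

$$\frac{\lambda\gamma^2}{(1-\lambda\gamma^2)^2}.$$

Revisits therefore act as an additional discount. With $\gamma=0.9$ and one expected visit per state, this limit is about $2.15$. The $\gamma^t$ weighting with a perfect critic gives about $22.4$, and the Cramér–Rao bound gives $0$.

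The upper bound in Theorem 1 uses the following lemma, which is proved in Appendix A.

**Lemma 3.** $\sup_{M\in\mathfrak M}|\hat\Phi_n(M)-\Phi_n(M)|\to0$.

*Proof of the upper bound.* Let $M'\in\mathcal N(M,\epsilon_n)$. Its functions $A$ and $\delta$ are uniformly within $C\epsilon_n$ of those of $M$. By Lemma 2, $n$ times the mean squared error at $M'$ is $\frac1n\mathrm E_{M'}W+O(\epsilon_n)$, where $W=\sum_v(\bar z(s_v)^\top\delta_v)^2$ and $\delta$ belongs to $M$.

Delete one episode, and use primes for quantities computed from the remaining data. At each state other than $\star$ that is still visited,

$$N'(s)\,|\bar z(s)-\bar z'(s)|\le\sum_{\text{remaining }v\text{ entering }s}|y_v-y'_v|+C\,\mathbf 1\{\text{the deleted episode visits }s\}.$$

Induction on the level gives $\sum_sN'(s)|\bar z(s)-\bar z'(s)|\le C$. So replacing one episode changes $W$ by at most $C$. Episodes of $M$ and $M'$ can be coupled to agree with probability at least $1-C\epsilon_n$. Hence $\frac1n\mathrm E_{M'}W=\hat\Phi_n(M)+O(\epsilon_n)$, and Lemma 3 applies. ∎

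## 6. Analysis of Arbitrary Algorithms

We construct mixtures of MDPs near $M$ whose log-likelihood ratios behave, transition by transition, like a multiple of $Z^*$. A single MDP cannot produce this score, since $\bar z(s)$ depends on how the data reached $s$. A mixture can, because the arrivals at $s$ carry information about hidden signs that also influence the departures from $s$.

In this section and the appendices, $O(\cdot)$ and $o(\cdot)$ may depend on parameters fixed before $n\to\infty$, but never on $M$.

**Patterns.** Given $\Lambda$, call a nonterminal state $x$ *light* if $n\nu(x)\le\Lambda$. By (2), transitions into light states have probability at most $p_n=B(\Lambda/n)^\kappa$. Write

$$I_v(x)=\mathbf 1\{s'_v=x\},\qquad P_v(x)=P(x|s_v,a_v),\qquad \Delta_v=I_v-P_v,\qquad K(x)=\sum_v(I_v+P_v)(x).$$

For light $x$, $K(x)$ is a sum of $n$ independent bounded nonnegative terms with total mean $O(n\nu(x))$. This holds under every MDP in $\mathcal N(M,1)$. Therefore, for each fixed $c$,

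$$\mathrm E\big[K(x)e^{cK(x)}\big]=O(n\nu(x)). \tag{5}$$

Let $\mathcal G$ be the event that $K(x)\le\log^2n$ for all light $x$. By (5) and a union bound, $\mathcal G$ fails with probability $O(ne^{-\log^2n})$.

A *pattern* $H$ is a finite rooted tree. Its root carries a function $f(s)$, and every other vertex $i$ carries a function $f_i(s,a)$. The function at a vertex with children must vanish unless $s$ is light. The *statistic* of the pattern is

$$Y_H(x)=f(x)\sum_{(v_i)}\ \prod_{i\ne\text{root}}f_i(s_{v_i},a_{v_i})\,\Delta_{v_i}(x_i). \tag{6}$$

The sum assigns distinct observed transitions to the non-root vertices. Here $x_i=x$ if the parent of $i$ is the root, and $x_i=s_{v_j}$ if its parent is another vertex $j$.

Only transitions leaving levels below that of $x$ contribute to (6). Summing from the leaves upward shows that the absolute values of its terms add up to $(\log n)^{O(1)}$ on $\mathcal G$, and always to at most $n^{O(1)}$. The complement of $\mathcal G$ is therefore negligible in the expectations below.

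For a data-dependent function $Y$ of the nonterminal states, put $\|Y\|_p^p=\frac1n\mathrm E\sum_xN(x)|Y(x)|^p$. The next lemma is proved in Appendix B.

**Lemma 4.** *Let $p\ge1$ and $\eta>0$. For all large $n$ and all $M\in\mathfrak M$, there is a vector $Y$ with $\|Y-\bar z\|_p\le\eta$, each coordinate of which is a sum of pattern statistics. The number of patterns, their sizes, their functions, and $\Lambda$ are bounded independently of $n$ and $M$.*

We also need to control a posterior distribution of random signs. For a complex function $f=\sum_E\hat f(E)\sigma^E$ of finitely many independent uniform signs, where $\sigma^E=\prod_{i\in E}\sigma_i$, write

$$\|f\|_*=\sum_E|\hat f(E)|,\qquad |f|_i=\sum_{E\ni i}|\hat f(E)|.$$

The following is a standard high-temperature argument (Callen, 1963; Gallavotti & Miracle-Solé, 1968).

**Lemma 5.** *Suppose $\|f_v\|_*\le1/2$ for all $v$, and $\sum_v|f_v|_i\le1/4$ for all $i$. Let $\Pi=\prod_v(1+f_v)$. Then $\mathrm E_\sigma\Pi\ne0$, and $|\mathrm E_\sigma[f\Pi]|\le\|f\|_*|\mathrm E_\sigma\Pi|$ for every $f$.*

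*Proof.* The norm $\|\cdot\|_*$ is submultiplicative, and $|ff'|_i\le|f|_i\|f'\|_*+\|f\|_*|f'|_i$. So $X=\sum_v\log(1+f_v)$ has $|X|_i\le1/2$. Write $X=\sigma_iX_1+X_0$, with $X_0,X_1$ free of $\sigma_i$. Then $\|X_1\|_*\le1/2$. For $E\ni i$, averaging over $\sigma_i$ gives

$$\mathrm E_\sigma[\sigma^E\Pi]=\mathrm E_\sigma[\sigma^{E\setminus\{i\}}\tanh(X_1)\,\Pi].$$

The maximum of $|\mathrm E_\sigma[\sigma^E\Pi]|$ over $E$ is positive because $\Pi\neq0$. Since $\|\tanh X_1\|_*\le\tan(1/2)<1$, it can be attained only at $E=\emptyset$. ∎

*Proof of the lower bound in Theorem 1.* Fix $\eta,h\in(0,1)$ and an integer $U$. Take $Y$ from Lemma 4 with $p=2$, and put $Z=\sum_vY(s_v)^\top\delta_v$ and $\zeta^2=\mathrm EZ^2/n$. Unmarked expectations are under $M$. Let $\hat g$ use the exact critic of $M$, so that $n(\hat g-g(M))=Z^*$. Both $Z$ and $Z^*$ are martingales in level order, so $\mathrm E(Z-Z^*)^2\le C\eta^2n$. Hence

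$$\zeta\le\hat\Phi_n^{1/2}+C\eta,\qquad\big|\mathrm E[\hat gZ]-\hat\Phi_n\big|\le C\eta. \tag{7}$$

**Step 1: the mixtures.** Make $U$ copies of the collection of patterns in $Y$. For each non-root vertex $i$ of each copy, and each light $x$, draw an independent sign $\sigma_i(x)$. For each vertex $i$, writing $f_i=f$ at a root, define

$$u_i(v)=f_i(s_v,a_v)\prod_{j\text{ child of }i}\sigma_j(s_v)\times\begin{cases}\sum_{x\text{ light}}\sigma_i(x)\Delta_v(x)&\text{if }i\text{ is not a root},\\ \delta_v^H&\text{if }i\text{ is the root of }H.\end{cases}$$

Here $\delta^H$ is the coordinate of $\delta$ matching the coordinate of $Y$ to which $H$ belongs. Each $u_i$ is bounded and has mean zero given $(s_v,a_v)$. So, for a small real vector $t=(t_i)$, the probabilities $P\cdot(1+\sum_it_iu_i)$ define an MDP $M_{t,\sigma}$.

Let $\omega=h/\sqrt n$. For $j=0,\dots,U$, let $t^{(j)}$ assign $\omega^{1/|H|}$ to every vertex of every pattern $H$, except that the roots in copies $j+1,\dots,U$ get a minus sign. The largest magnitude $\tau$ of these entries is $O(n^{-c})$ for some $c>0$. Hence $M_{t^{(j)},\sigma}\in\mathcal N(M,\epsilon_n)$ for large $n$. Let $\mathbb P_j$ be the law of the data when we draw $\sigma$ once and then run $n$ episodes on $M_{t^{(j)},\sigma}$.

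Negating all the signs $\sigma_i(\cdot)$ negates exactly two functions: $u_i$ and the function at the parent of $i$. So any average over $\sigma$ of a function of $M_{t,\sigma}$ is unchanged when those two entries of $t$ are negated. This gives a *parity property*: in each monomial of its power series, all vertices of a given pattern have exponents of equal parity. In particular, a monomial that differs between $t^{(j)}$ and $t^{(j-1)}$ is divisible by $t^H=\prod_{i\in H}t_i$ for some $H$ in copy $j$.

**Step 2: the movement of the target.** Let $\bar g(t)=\mathrm E_\sigma\,g(M_{t,\sigma})$ and $g_j=\bar g(t^{(j)})$. By (1), $\bar g$ is a polynomial of bounded degree with bounded coefficients. Let

$$L_k(t)=\mathrm E_\sigma\prod_{v\le k}\Big(1+\sum_it_iu_i(v)\Big)$$

be the likelihood ratio of the first $k$ transitions in level order, and let $L$ be that of all the data.

In the coefficient of $t^H$, each family $\sigma_i$ occurs once at $i$ and once at its parent. Averaging over it produces the factor $\Delta_{v_i}(x_i)$ of (6). So the coefficient of $t^H$ in $L_k$ is

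$$\sum_{v\le k}Y_H(s_v)\,\delta_v^H. \tag{8}$$

Since $\hat g$ is unbiased on every $M_{t,\sigma}$, we have $\bar g(t)=\mathrm E[\hat gL(t)]$. The parity property and (8) now give

$$g_j-g_{j-1}=2\omega\big(\mathrm E[\hat gZ]+o(1)\big). \tag{9}$$

Flipping one sign $\sigma_i(x)$ changes the transition probabilities from $(s,a)$ by $O(\tau)\big(\mathbf 1\{s=x\}+P(x|s,a)\big)$ in total variation. It therefore changes $g$ by $O(\tau\nu(x))$. The variance of a function of independent signs is at most the sum of the squares of such bounds, and $\sum_{x\text{ light}}\nu(x)^2\le\Lambda T/n$. Thus

$$\mathrm E_\sigma\big(g(M_{t^{(j)},\sigma})-g_j\big)^2=o(1/n). \tag{10}$$

**Step 3: the distance between the mixtures.** Let $\ell_k=L_k/L_{k-1}$. At $t^{(j)}$ this is the conditional likelihood ratio of the $k$th successor state. It is a posterior mean of $1+\sum_it_iu_i$, so it equals $1+O(\tau)$.

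Now fix data in $\mathcal G$, and let $t$ be complex with all $|t_i|\le\varrho=(\log n)^{-3}$. The functions $f_v=\sum_it_iu_i(v)$ satisfy $\|f_v\|_*=O(\varrho)$. For the sign $\sigma_i(x)$, the sum in Lemma 5 is $O(\varrho K(x))=o(1)$. By that lemma, $\ell_k$ is analytic on this polydisc and bounded by $2$. By Cauchy's estimates, its coefficients of degree $d$ are at most $2\varrho^{-d}$.

By parity, no nonconstant proper divisor of $t^H$ occurs in $L_k$ or $L_{k-1}$. So (8) shows that the coefficient of $t^H$ in $\ell_k$ is $Y_H(s_v)\delta_v^H$, where $v$ is the $k$th transition. At $t^{(j)}$ or $t^{(j-1)}$, the proper multiples of $t^H$ contribute $O(\omega\tau\varrho^{-|H|-1})=o(\omega)$ in absolute value. As $\ell_k$ inherits the parity property,

$$\ell_k(t^{(j)})-\ell_k(t^{(j-1)})=2\omega\big(Y(s_v)^\top\delta_v+o(1)\big)\quad\text{uniformly on }\mathcal G. \tag{11}$$

Next, expand $\sum_v(Y(s_v)^\top\delta_v)^2$ by (6), indexing transitions by episode and time. Each term depends on $O(1)$ episodes, whose joint density under $M_{t^{(j)},\sigma}$ relative to $M$ is $1+O(\tau)$. The expected absolute values of the terms sum to at most $n(\log n)^{O(1)}$. So the expectation of this sum under each $\mathbb P_j$ is $n(\zeta^2+o(1))$.

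Write $\xi_k=\ell_k(t^{(j-1)})/\ell_k(t^{(j)})$. It equals $1+O(\tau)$ and has conditional mean one under $\mathbb P_j$. By (11),

$$\mathrm{KL}(\mathbb P_j\|\mathbb P_{j-1})=\mathrm E_{\mathbb P_j}\sum_k(\xi_k-1-\log\xi_k)=2h^2\zeta^2+o(1). \tag{12}$$

The same holds with the two laws exchanged.

**Step 4: the comparison.** Let $\tilde g$ have mean squared error at most $\phi/n$ throughout $\mathcal N(M,\epsilon_n)$. We may assume $\phi\le\hat\Phi_n$. Let $b_j$ be its mean under $\mathbb P_j$. By (9) and (10), the $L^2$ norm of $\sqrt n(\tilde g-g_j)$ is at most $\sqrt\phi+o(1)$ under $\mathbb P_j$, and at most $\sqrt\phi+Ch+o(1)$ under $\mathbb P_{j-1}$.

For densities $p,q$, Cauchy–Schwarz and the inequality $2(p-q)^2/(p+q)\le(p-q)\log(p/q)$ give

$$\Big(\int X(p-q)\Big)^2\le\tfrac12\big(\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)\big)\int X^2(p+q).$$

Taking $X=\tilde g-g_j$ and using (12), we get

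$$\sqrt n\,|b_j-b_{j-1}|\le2h\zeta(\sqrt\phi+Ch)+o(1).$$

Sum over $j$, and use $\sqrt n|b_j-g_j|\le\sqrt\phi+o(1)$ at $j=0$ and $j=U$. Comparing with (9) yields

$$\mathrm E[\hat gZ]\le\zeta(\sqrt\phi+Ch)+\frac{\sqrt\phi}{Uh}+o(1).$$

By (7) and $2(\hat\Phi_n\phi)^{1/2}\le\hat\Phi_n+\phi$,

$$\hat\Phi_n\le\phi+C\Big(\eta+h+\frac1{Uh}\Big)+o(1).$$

This holds uniformly over $\mathfrak M$. Since $\eta$ and $h$ may be arbitrarily small and $U$ arbitrarily large, Lemma 3 completes the proof. ∎

## 7. The Natural Gradient

The natural gradient is a smooth function of quantities of the form (1), so Theorem 1 carries over to it.

**Corollary 1.** *Restrict attention to problems for which every entry of $F$ and $\nabla J$ defines a member of $\mathfrak M$, and $F\succeq B^{-1}I$. Let $u$ be a unit vector and let $\epsilon_n$ be as in Theorem 1. The local minimax risk of estimating $u^\top w$ is then, uniformly, $\Phi_n(M)+o(1)$, where $\Phi_n$ is computed for the target*

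$$M'\mapsto u^\top F(M)^{-1}\big(\nabla J(M')-F(M')w(M)\big).$$

*Proof.* Let the vector $g$ list the entries of $F$ and $\nabla J$. Choose a smooth compactly supported $\Psi$ that equals $u^\top F^{-1}\nabla J$ near all values allowed by the assumptions. The displayed target is $\nabla\Psi(g(M))^\top g(M')$, and it has the form (1).

For the upper bound, use $\Psi(\hat g)$ with the critics of $M$. The martingale (3) has bounded increments, so $\mathrm E_{M'}|\hat g-g(M')|^4=O(n^{-2})$. Linearizing $\Psi$ at $g(M')$ thus costs $O(1/n)$ in $L^2$. Also $\nabla\Psi(g(M'))=\nabla\Psi(g(M))+o(1)$, so the upper bound of Theorem 1 applies.

For the lower bound, build the mixtures for the displayed target. The argument of Step 2 shows that every coordinate of $g$ satisfies (10), with $g_j-g_{j-1}=O(\omega)$ and $g_j=g(M)+o(1)$. Hence (9) and (10) hold for the target $\Psi(g)$, with $\Psi(g_j)$ in place of $g_j$. Step 4 uses nothing else about the target. ∎

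## 8. Discussion and Conclusion

We have found the asymptotic local minimax risk of policy gradient and natural policy gradient estimation for the episodic problems in $\mathfrak M$, with no restriction on the number of states. When episodes almost never meet after they start, Thomas's $\gamma^t$ weighting with an accurate critic is already optimal. When they do meet, late data help by the amount that (4) specifies. The corridor shows that one expected visit per state can reduce the risk tenfold while the Cramér–Rao bound remains far out of reach.

The result has several limits. The horizon is fixed as $n$ grows, and we have not quantified the $o(1)$ term. The data come from one known policy. The upper bound assumes an accurate critic, which in a large problem must come from function approximation or earlier data. For $\nabla J$, that critic includes derivative information as well as the usual advantage. We have also not determined the risk when (2) fails, or when states can recur within one episode. Our use of the level order does not cover recurrence, and a version of (4) for that case would extend the result toward the non-episodic setting.

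## References

Bhattacharyya, A. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 8, 1946.

Callen, H. B. A note on Green functions and the Ising model. *Physics Letters*, 4, 1963.

Che, F., Vasan, G., and Mahmood, A. R. Correcting discount-factor mismatch in on-policy policy gradient methods. In *International Conference on Machine Learning*, 2023.

Cheikhi, D. and Russo, D. On the statistical benefits of temporal difference learning. In *International Conference on Machine Learning*, 2023.

Gallavotti, G. and Miracle-Solé, S. Correlation functions of a lattice system. *Communications in Mathematical Physics*, 7, 1968.

Grünewälder, S. and Obermayer, K. The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning*, 83, 2011.

Hodges, J. L. and Lehmann, E. L. Some applications of the Cramér–Rao inequality. In *Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.

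Huang, J. and Jiang, N. From importance sampling to doubly robust policy gradient. In *International Conference on Machine Learning*, 2020.

Jiang, N. and Li, L. Doubly robust off-policy value evaluation for reinforcement learning. In *International Conference on Machine Learning*, 2016.

Kallus, N. and Uehara, M. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *Journal of Machine Learning Research*, 21, 2020a.

Kallus, N. and Uehara, M. Statistically efficient off-policy policy gradients. In *International Conference on Machine Learning*, 2020b.

Ritov, Y. and Bickel, P. J. Achieving information bounds in non and semiparametric models. *Annals of Statistics*, 18, 1990.

Robins, J. M. and Ritov, Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 1997.

Sutton, R. S. Learning to predict by the methods of temporal differences. *Machine Learning*, 3, 1988.

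Sutton, R. S. and Singh, S. P. On step-size and bias in temporal-difference learning. In *Eighth Yale Workshop on Adaptive and Learning Systems*, 1994.

Thomas, P. S. Bias in natural actor-critic algorithms. Technical Report UM-CS-2012-018, University of Massachusetts Amherst, 2012.

Xie, T., Ma, Y., and Wang, Y.-X. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. In *Advances in Neural Information Processing Systems*, 2019.

Yin, M. and Wang, Y.-X. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. In *International Conference on Artificial Intelligence and Statistics*, 2020.

## Appendix A: Proof of Lemma 3

Fix a nonterminal state $x\ne\star$ at level $\ell$, and suppress $x$ from the notation. Put $\xi_v=y_v-m$ and $\Xi=\sum_vI_v\xi_v=N(\bar z-m)$. By Lemma 1,

$$\mathrm E\,\Xi=0,\qquad\mathrm E|\Xi|^2\le Cn\nu. \tag{13}$$

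With the convention $0/0=0$, define

$$\mathcal E(x)=\mathrm E[\Xi\Xi^\top/N]-\lambda\,\mathrm E\sum_vI_v\xi_v\xi_v^\top,\qquad\hat S(x)=\tfrac1n\mathrm E[N\bar z\bar z^\top],$$

and let $\hat S(\star)=S(\star)$. Departures from a state are drawn independently of the arrivals at it. Together with (13), this gives $\hat\Phi_n=\sum_s\operatorname{tr}(\hat S(s)\Omega(s))$ and

$$n\hat S=n\nu mm^\top+\mathrm E[\Xi\Xi^\top/N],$$

$$\mathrm E\sum_vI_v\xi_v\xi_v^\top=n\sum_{s,a}\pi(s,a)P(x|s,a)\Gamma\hat S(s)\Gamma^\top-n\nu mm^\top .$$

So $\hat S$ satisfies (4) with an added error $\mathcal E(x)/n$. Induction on the level gives $\sum_x\|\hat S(x)-S(x)\|\le\frac Cn\sum_x\|\mathcal E(x)\|$. It remains to show that $\sum_x\|\mathcal E(x)\|=o(n)$.

Take $\Lambda=\log n$. If $x$ is not light, then (13), $|\Xi|\le CN$ and $\lambda n\nu\le1$ give $\|\mathcal E(x)\|\le C\sqrt{n\nu}\le Cn\nu/\sqrt\Lambda$. These terms sum to $o(n)$.

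Let $x$ be light. Condition on the states and actions at levels below $\ell$, and on which transitions land on level $\ell$. The relevant $\xi_v$ are then fixed. The $I_v$ are independent Bernoulli variables with means

$$q_v=\mathbf 1\{s'_v\text{ is at level }\ell\}\,\frac{P_v(x)}{P(\text{level }\ell\mid s_v,a_v)}.$$

Put $q_{(1)}=\sum_vq_v$, $q_{(2)}=\sum_vq_v^2$ and $\chi(x)=\mathrm Eq_{(2)}$. Since $P_v(x)\le p_n$, we have $\sum_{x\text{ light}}\chi(x)\le Cnp_n$. Each episode has at most one nonzero $q_v$. By this fact and Lemma 1,

$$\mathrm Eq_{(1)}=n\nu,\quad\operatorname{Var}q_{(1)}\le\chi,\quad\mathrm E[q_{(1)}q_{(2)}]\le(1+n\nu)\chi,\quad\mathrm E\Big|\sum_vq_v\xi_v\Big|^2\le C\chi. \tag{14}$$

Write $\mathrm E'$ for the conditional expectation, and let subscripts on $N$ mark omitted transitions. Then

$$\mathrm E'\frac{\Xi\Xi^\top}N=\sum_vq_v\xi_v\xi_v^\top\,\mathrm E'\frac1{1+N_{-v}}+\sum_{v\ne v'}q_vq_{v'}\xi_v\xi_{v'}^\top\,\mathrm E'\frac1{2+N_{-v,-v'}}.$$

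In the first sum,

$$\mathrm E'\frac1{1+N_{-v}}=\int_0^1\prod_{v'\ne v}(1-q_{v'}y)\,dy=\lambda+O\big(|q_{(1)}-n\nu|+q_{(2)}+q_v\big),$$

because $\lambda=\int_0^1e^{-n\nu y}dy$. In the second sum, the last factor is $\mathrm E'\frac1{2+N}+O(q_v+q_{v'})$. That sum is therefore $O(|\sum_vq_v\xi_v|^2+q_{(2)}+q_{(1)}q_{(2)})$.

By (14), $\|\mathcal E(x)\|\le C\big((1+\Lambda)\chi+n\nu\sqrt\chi\big)$. By Cauchy–Schwarz, the sum over light states is at most $Cn(\Lambda p_n+\sqrt{\Lambda p_n})=o(n)$. ∎

## Appendix B: Proof of Lemma 4

Root functions can be restricted to one level, so we may approximate $\bar z$ level by level. We use induction on the level, for all $p$ and $\eta$ at once. At $\star$ the trace is constant, and a one-vertex pattern suffices. For the induction step, fix a level and one coordinate. Write $\bar z$, $m$ and $y_v$ for that coordinate, and let $v$ range over transitions leaving lower levels.

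*Frequent states.* On states that are not light, use the one-vertex pattern $m(x)$. By (13), the $p$th power of the error is $O\big(\frac1n\sum_x\sqrt{n\nu(x)}\big)=O(\Lambda^{-1/2})$, with a constant independent of $\Lambda$. Fix $\Lambda$ to make this small.

*Removing the denominator.* For an integer $N\ge1$,

$$\frac1N=\int_0^1(1-y)^{N-1}dy=\sum_{c\ge0}\frac{(-1)^c}{c+1}\binom{N-1}c .$$

Truncating at $c=c_0$ is exact for $N\le c_0+1$, and otherwise errs by at most $2^N$. By (5), for large fixed $c_0$, the function $\bar z=N^{-1}\sum_vI_vy_v$ on light states is as close as we wish in $\|\cdot\|_p$ to a fixed linear combination of

$$\sum_{v_0,\dots,v_c\text{ distinct}}y_{v_0}\prod_{i=0}^cI_{v_i}(x),\qquad c\le c_0.$$

*Centering.* Substitute $I=\Delta+P$ and expand. Then drop the distinctness constraints on the indices that carry a factor $P$. Each added term repeats an index, and so has a spare factor $P\le p_n$. On $\mathcal G$ the change is at most $p_n(\log n)^{O(1)}=o(1)$.

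The freed indices give factors $\sum_vP_v(x)$ and $\sum_vP_v(x)y_v$. By Lemma 1, these have means $n\nu(x)$ and $n\nu(x)m(x)$, and variances $O(p_nn\nu(x))$. Replace them by their means, which are bounded functions of $x$. On $\mathcal G$ every factor is at most $(\log n)^{O(1)}$. By Cauchy–Schwarz and (5), the $p$th power of the error is at most

$$(\log n)^{O(1)}\,\frac1n\sum_{x\text{ light}}\big(\mathrm EN(x)^2\big)^{1/2}\big(p_nn\nu(x)\big)^{1/2}+o(1)=o(1).$$

We are left with a combination, with bounded coefficients depending on $x$, of sums over distinct indices of $\prod_i\Delta_{v_i}(x)$ and of $y_{v_0}\prod_i\Delta_{v_i}(x)$. Sums of the first kind are pattern statistics.

*Using the lower levels.* In sums of the second kind, replace $y_v$ by the corresponding coordinate $y'_v$ of $\Gamma(s_v,a_v)Y'(s_v)$. Here $Y'$ is supplied by the induction hypothesis, and approximates the full pooled trace on lower levels within $\eta'$ in $\|\cdot\|_{2p}$. The error at $x$ is $O(1)K(x)^{c}\sum_v(I_v+P_v)(x)|y_v-y'_v|$ for some $c\le c_0$.

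Apply Jensen's inequality and then Cauchy–Schwarz with the weights $(I_v+P_v)(x)$. These sum to $K(x)$ over $v$, and to at most $2$ over $x$. The $p$th power of the error is then at most

$$O(1)\Big(\frac1n\sum_{x\text{ light}}\mathrm EK(x)^{2p(c+1)+1}\Big)^{1/2}\Big(\frac1n\mathrm E\sum_v|y_v-y'_v|^{2p}\Big)^{1/2}=O\big((\eta')^p\big).$$

The constant does not depend on $\eta'$, so we can fix $\eta'$ to make this small. From now on, define light states, $p_n$ and $\mathcal G$ using the largest threshold $\Lambda$ that has appeared. Earlier patterns remain patterns.

*Restoring distinctness.* Each resulting sum has the form (6), with a pattern from $Y'$ attached at $v_0$, except that a transition used in that pattern may equal one of $v_1,\dots,v_c$. It cannot equal $v_0$, since it leaves a level below that of $s_{v_0}$. A shared transition carries a factor $\Delta_v(x)\Delta_v(x')$, where $x'$ is light and lies at a lower level than $x$. A transition has only one successor, so

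$$|\Delta_v(x)\Delta_v(x')|\le p_n\big((I_v+P_v)(x)+(I_v+P_v)(x')\big).$$

Either term on the right leaves a sum over a tree, which is at most $(\log n)^{O(1)}$ on $\mathcal G$. Removing the shared transitions therefore costs $o(1)$. What remains is a sum of pattern statistics, whose number, sizes and functions are bounded independently of $n$ and $M$. ∎
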